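# The Exact Robust Instability Radius of Strictly Proper SISO Plants

Claude

*Autonomous unpublished manuscript*

## — minimum-norm strong stabilization beyond the small-gain bound —

**Abstract.** The robust instability radius (RIR) of an unstable plant is the infimum of the $\mathcal H_\infty$ norms of the stable controllers that stabilize it. We characterize the RIR of every unstable, strongly stabilizable, strictly proper, real rational SISO plant in continuous time. For a plant of order $n$, it is the smallest gain at which a pole-assignment equation has a stable all-pass solution. The assigned characteristic function is $pe^{-Z}$, with $p$ a Hurwitz polynomial and $Z$ a reactance function, and it has at most $n-1$ real parameters. Unless the reciprocal of the RIR is a stationary value of the plant gain, every optimal controller has this form and is irrational. Away from these stationary values, and under a connectivity condition, a degree count certifies global optimality. We settle second-order cases left open by Hara et al. and show that the RIR of $1/(s-1)^2$ is a transcendental number, approximately $1.1989$. We also solve a magnetic levitation problem for small electrical time constants.

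**Index Terms:** instability analysis, strong stabilization, all-pass functions, interpolation, robust control.

## I. Introduction

An oscillator keeps working only while its equilibrium stays unstable, so one wants to know how large a stable perturbation must be to remove the instability. This number is the robust instability radius (RIR) of Hara, Iwasaki and Hori [2]. It is also the least gain with which a stable controller can stabilize a given plant. The corresponding stability radius is the reciprocal of the peak gain. For instability, that number is only a lower bound. Earlier work approaches the problem from two sides.

*(i) Attainment of lower bounds.* Hara, Kao, Khong, Iwasaki and Hori [1] gave nearly matching necessary and sufficient conditions for the small-gain bound to be attained by plants with one or two unstable poles. Their conditions involve the phase change rate at the peak frequency. The method extends to discrete time [3] and to networks [4]. The exact values in [1]–[4] are reciprocals of peak or static gains. These results leave the RIR of $1/(s-1)^2$ undetermined.

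*(ii) Design of stable controllers.* Existence is decided by the parity interlacing property (PIP) [5], and sufficient conditions are available under norm bounds [6]. Sensitivity minimization by stable controllers can be solved by taking logarithms, and it leads to irrational controllers [7]. That method needs the norm bound to fall on the function that must be zero-free. For a plant $N/D$, our bound falls on the controller $\delta$, while the zero-free function is $D-N\delta$.

This paper makes three contributions for strictly proper SISO plants. First, it gives an exact finite-dimensional formula for the RIR, for any number of unstable poles, unstable zeros and gain peaks. Second, it describes all optimal controllers when the reciprocal of the RIR is not a stationary value of the gain. None of them is rational, so marginal stabilization by a rational controller cannot attain the RIR in that case. Third, at non-stationary levels and under a connectivity condition, it gives a necessary and sufficient test of global optimality.

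Several ideas are borrowed. Polynomial equations for all-pass solutions are standard in $\mathcal H_\infty$ control [8]. Replacing a measure by finitely many atoms with the same moments is classical for zero-free extremal problems [9]. Comparing a candidate with a competitor through a winding number follows Helton and Marshall [10]. The additional step here is to split the frequency axis at the gain crossovers. This makes stability of the controller depend on finitely many moments.

Section II defines the problem, and Section III introduces the controllers. Section IV states the main results. Section V develops the degree reduction behind them, and Section VI treats an application. Section VII proves the theorems, and Section VIII concludes. The lemmas are proved in the Appendix.

**Notation.** ORHP and CRHP denote the open and closed right half planes. A function is *real* if $f(\bar s)=\overline{f(s)}$. We write $f^\sim(s)=f(-s)$ and $\|\cdot\|$ for the $\mathcal H_\infty$ norm. The phase change rate is $\theta_f'(\omega)=\frac{d}{d\omega}\arg f(j\omega)$. Principal branches are $\operatorname{Arg}$ and $\operatorname{Log}$. Finally, $v_\omega(s)=s/(s^2+\omega^2)$.

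## II. Robust Instability Radius: Definition and Preliminaries

Throughout, $g=N/D$, where $N,D$ are coprime real polynomials and $\deg N<\deg D=n$. We assume that $g$ has an ORHP pole and satisfies the PIP.

Let $\mathbb S(g)$ be the set of $\delta\in\mathcal{RH}_\infty$ for which $D-N\delta$ has no CRHP zero. It is nonempty by [5]. The RIR is
$$\rho_*=\inf_{\delta\in\mathbb S(g)}\|\delta\| .$$
Rouché's theorem gives $\rho_*>0$ and the small-gain bound $\rho_*\ge1/\sup_\omega|g(j\omega)|$.

**Definition 1.** A real $\delta\in\mathcal H_\infty$ is *weakly stabilizing* if $D-N\delta$ has no ORHP zero. It is *optimal* if, in addition, $\|\delta\|=\rho_*$.

**Lemma 1.** Every weakly stabilizing $\delta$ is a locally uniform limit in the ORHP of controllers $\delta_i\in\mathbb S(g)$ with $\limsup\|\delta_i\|\le\|\delta\|$. In particular, $\|\delta\|\ge\rho_*$.

*Proof.* See Appendix A. ∎

For a level $\rho>0$, define
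$$\Delta=DD^\sim-\rho^2NN^\sim,\qquad I=\{\omega\in\mathbb R:\Delta(j\omega)>0\},\qquad J=\{\omega\in\mathbb R:\Delta(j\omega)<0\}.$$
Thus $\rho|g|<1$ on $I$, and $\rho|g|>1$ on the bounded set $J$. The imaginary roots of $\Delta$ are the *crossovers*. Neither $N$ nor $D$ vanishes at a crossover.

The level is *regular* if all crossovers are simple roots, and *critical* otherwise. The critical levels are the reciprocals of the nonzero stationary values of $|g(j\omega)|$, so there are finitely many. At a regular level there are $2k$ crossovers, all nonzero, and $\Delta$ has $n-k$ ORHP roots. If also $\rho\ge\rho_*$, the small-gain bound shows that $J\neq\emptyset$.

## III. Characterization of All-Pass Weak Stabilizers

### A. Characteristic functions

A rational all-pass controller $rq^\sim/q$ produces the closed-loop polynomial $P=Dq-rNq^\sim$. We keep this relation and enlarge the class of functions $P$.

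**Definition 2.** A *characteristic function* is
$$P=pe^{-Z},\qquad Z=\frac{c_0}{s}+\sum_i c_iv_{\omega_i}.$$
Here $p$ is a monic real polynomial with all roots in the open left half plane, $c_0\ge0$, $c_i>0$, and the finitely many $\omega_i>0$ are distinct. Its *degree* is $\deg P=\deg p+\deg Z$, where $\deg Z$ is the number of poles of $Z$.

The degree equals the number of real parameters: the nonleading coefficients of $p$, the nonzero $c_i$, and the $\omega_i$. For real $r\ne0$, put $\rho=|r|$ and
$$q=\frac{D^\sim P+rNP^\sim}{\Delta},\qquad \delta=r\,\frac{q^\sim}{q}.\tag{1}$$
Then $Dq-rNq^\sim=P$.

**Definition 3.** The pair $(r,P)$ is *admissible* if $q$ has no poles off the imaginary axis and no ORHP zeros. We call $|r|$ its level and $\delta$ its controller.

At a regular level, $2b$ denotes the number of crossovers at which $q$ has a pole. At any level, $b=0$ means that $q$ has no poles. The poles of $Z$ are essential singularities of $q$ and are not counted.

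We use the abbreviations
$$U=p^\sim/p,\quad S=e^{-2Z},\quad W=D^\sim S+rNU,\quad F=D-N\delta,\quad G=D^\sim\delta/r-rN^\sim .$$
The functions $U$ and $S$ are inner. Direct calculation gives
$$P=qF,\quad P^\sim=qG,\quad \Delta q=pe^{Z}W,\quad FW=\Delta S,\quad \delta W=r(DU+rN^\sim S).\tag{2}$$
Also, $q$ has no imaginary zero, because $q^\sim$ and hence $P$ would vanish there too.

**Lemma 2.** The controller of an admissible pair is weakly stabilizing and all-pass, with norm $|r|$. Moreover, $\Delta\le0$ on the imaginary axis near each pole of $Z$.

*Proof.* See Appendix B. ∎

### B. Admissibility via phase change rates

**Lemma 3.** Fix a regular level. Let $f_1,f_2$ be holomorphic near the CRHP, except that $f_1$ may be singular at finitely many points of $jJ$, near which $\sup|f_1/f_2|<1$ in the CRHP. Assume that:

- $|f_2|<|f_1|$ on $jI$, and $|f_1|<|f_2|$ on $jJ$;
- at infinity, $f_1/s^n$ has a finite nonzero limit and $f_2/s^n\to0$;
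- at each crossover, $f_1f_2\ne0$ and $f_1+f_2$ has at most a simple zero.

At each crossover define $\varepsilon\in[0,2\pi)$ by $-f_1/f_2=e^{\pm j\varepsilon}$. The sign is $+$ at left endpoints of the intervals of $J$ and $-$ at right endpoints. Then the number $M$ of ORHP zeros of $f_1+f_2$ satisfies
$$2\pi(M-n+k)=\sum\varepsilon-\pi n-\int_I\theta_{f_1}'\,d\omega-\int_J\theta_{f_2}'\,d\omega .$$

*Proof.* See Appendix C. ∎

**Proposition 1.** A pair $(r,P)$ at a regular level is admissible if and only if:

(i) $D^\sim P+rNP^\sim$ vanishes at each non-imaginary root of $\Delta$, to at least the same order;

(ii) the poles of $Z$ lie in $jJ$;

(iii) with $\varepsilon$ defined from $f_1/f_2=D^\sim P/(rNP^\sim)$,
$$\int_I\big(\theta_D'+2Z'(j\omega)\big)\,d\omega+\int_J\big(2\theta_p'-\theta_N'\big)\,d\omega+\sum\varepsilon=\pi n.\tag{3}$$

*Proof.* Condition (i) says that $q$ has no poles off the axis. Condition (ii) is necessary by Lemma 2. Given both, apply Lemma 3 to $f_1=D^\sim S$ and $f_2=rNU$. Any zero of their sum at a crossover is simple, because $|f_1|^2-|f_2|^2=\Delta$ on the axis. By (2), $q$ has $M-n+k$ ORHP zeros, and (3) says that this number is zero. ∎

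Note that $b=0$ exactly when every $\varepsilon$ vanishes.

## IV. Main Results

### A. The exact RIR

**Theorem 1.** Let $g$ be a plant of order $n$ as in Section II.

(I) A level $\rho$ satisfies $\rho\ge\rho_*$ if and only if there is an admissible pair at that level with $\deg P\le n$.

(II) The RIR is
$$\boxed{\ \rho_*=\min\{\,|r| : (r,P)\text{ is admissible},\ \deg P\le n-1\,\}.\ }$$
Every minimizing pair gives an optimal controller through (1).

**Theorem 2.** Suppose that $\rho_*$ is a regular level. Then every optimal controller is the controller of an admissible pair satisfying
$$\deg P+2b\le n-1\tag{4}$$
and $Z\ne0$. In particular, no optimal controller is rational. If $\delta_i\in\mathbb S(g)$ and $\|\delta_i\|\to\rho_*$, then the orders of the $\delta_i$ tend to infinity.

The proofs are in Sections VII-A and VII-B.

### B. A test of global optimality

**Theorem 3.** Let $\rho$ be a regular level, and assume:

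(C) every component of $\Omega=\{s\in\mathrm{ORHP}:\rho|g(s)|<1\}$ meets the real axis.

Then $\rho=\rho_*$ if and only if some admissible pair at level $\rho$ satisfies (4).

The proof is in Section VII-C.

**Remark 1.** Condition (C) holds if the ORHP zeros of $g$ are real and $J\cap(0,\infty)$ is an interval. By the minimum modulus principle, each component of $\Omega$ contains a zero of $g$ or has a boundary point in $jI\cup\{\infty\}$. Each interval of $I$ is unbounded or contains $0$, so the adjoining component reaches the real axis.

**Remark 2.** Take $\deg P=n-1$ and $b=0$. The requirement that $q$ have no poles gives $n$ real equations in the $n$ unknowns $(r,P)$. At a regular level satisfying (C), any solution that meets (ii) and (iii) of Proposition 1 is globally optimal. Without (C), Theorem 1 still applies, but the candidates must be compared.

### C. Second-order plants

**Corollary 1.** Let $g=(1+\eta s)/(s^2-\alpha s+\gamma)$ be as in Section II, with $\alpha>0$ and with $N,D^\sim$ coprime. For $\rho>|\gamma|$, define $\beta,\omega,c>0$ by
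$$\Delta=(s^2-\beta^2)(s^2+\omega^2),\qquad 2c=\omega\big(2\pi-\vartheta+\arctan\eta\omega\big),$$
where $\vartheta=\operatorname{Arg}(\gamma-\omega^2+j\alpha\omega)$. Then $\rho=\rho_*$ if and only if
$$D(-\beta)\,e^{-2c/\beta}=\rho N(\beta).\tag{5}$$
If (5) holds and $\alpha,\gamma,\eta$ are algebraic, then $\rho_*$ is transcendental.

*Proof.* The level is regular, $J=(-\omega,\omega)$, and (C) holds. By Theorems 2 and 3, $\rho=\rho_*$ exactly when some pair $(\pm\rho,e^{-c/s})$ with $c>0$ is admissible with $b=0$. For such a pair, (3) reads
$$4c/\omega-2(\pi-\vartheta)-2\arctan\eta\omega=2\pi,$$
which gives the stated $c$. The absence of poles at $\pm j\omega$ then means $r=-\rho$. The absence of poles at $\pm\beta$ means (5); the two conditions are equivalent because $NN^\sim DD^\sim\ne0$ there.

If $\rho_*$ were algebraic, so would be $\beta$, $\omega$ and the values of $e^{-2c/s}=\rho N/D^\sim$ at $\beta$ and $j\omega$. The Gelfond–Schneider theorem [12] says that $e^\lambda$ and $e^{\lambda\mu}$ cannot both be algebraic when $\lambda\ne0$ and $\mu$ is algebraic and not rational. Taking $\lambda=-2c/\beta$ and $\mu=\beta/(j\omega)$ gives a contradiction. ∎

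**Example 1.** For $\eta=0$, the value of the RIR is left open in [1, Example 1] when $\alpha>0$ and $2\gamma\le\alpha^2$.

If $2\gamma=\alpha^2$, the controller $\gamma(\alpha-s)/(\alpha+s)$ gives $F=s^3/(s+\alpha)$. Lemma 1 and the small-gain bound yield $\rho_*=\gamma$.

If $2\gamma<\alpha^2$, then $\beta^2=\omega^2+\alpha^2-2\gamma$, and (5) becomes
$$\beta\operatorname{artanh}\frac{\alpha\beta}{\beta^2+\gamma}=\omega(2\pi-\vartheta).$$
The left side exceeds the right as $\omega\to0$. As $\omega\to\infty$, the left side tends to $\alpha$ and the right side to infinity. So there is a root, which is unique by Corollary 1, and $\rho_*=1/|g(j\omega)|$.

For $g=1/(s-1)^2$ the root is $\omega\approx0.4460$, so $\rho_*=1+\omega^2\approx1.1989$. The small-gain bound is $1$.

**Example 2.** The plant $2(s-1.1)/(s^2-s+0.2)$ is the unresolved case (c) of [2], with small-gain bound $0.091$. Solving (5) after rescaling the gain gives $\omega\approx0.544$ and $\rho_*\approx0.225$.

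**Remark 3.** A finite optimal value of a semialgebraic problem with algebraic data is algebraic. Hence no finite Riccati or matrix-inequality test, formed algebraically from the plant coefficients, gives the exact RIR of all second-order plants. Blondel and Gevers [13] found an obstruction of this kind for simultaneous stabilization.

## V. Reduction to Bounded Degree

### A. Interpolation, compactness and deformation

Let $A$ be a real even polynomial of degree $2a$. For functions holomorphic near its roots, write $f\equiv h\pmod A$ if $(f-h)/A$ is holomorphic there. Let $[f]_A$ be the polynomial of degree less than $2a$ congruent to $f$. If $f$ is real and odd, then $[f]_A$ lies in the $a$-dimensional space $\mathcal O_A$ of real odd polynomials of degree less than $2a$.

Choose real polynomials $x,y$ with $xD+yN=1$, and put $T_r=-rx^\sim N-y^\sim D/r$. Expansion gives
$$D^\sim T_r+rN=-y^\sim\Delta/r,\qquad T_rT_r^\sim=1+(yy^\sim/r^2-xx^\sim)\Delta,\tag{6}$$
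and, for any $f,h$,
$$f-T_rh=x^\sim(D^\sim f+rNh)+y^\sim(Dh+rN^\sim f)/r.\tag{7}$$
Let $A$ be an even divisor of $\Delta$ whose roots are not poles of $Z$. Then (6) and (7) imply
$$D^\sim P+rNP^\sim\equiv0\iff P\equiv T_rP^\sim\pmod A.\tag{8}$$
When (8) holds, $pp^\sim$ is coprime to $A$. Indeed, $T_r$ is nonzero at the roots of $A$, and $p,p^\sim$ have no common root.

**Lemma 4.** Let $(r_i,P_i)$ be admissible, with bounded degrees and $|r_i|\to\rho<\infty$. Then there is an admissible pair $(r,P)$ at level $\rho$ such that, along a subsequence, $\deg P\le\deg P_i$ and
$$r_iU_i\to rU,\qquad S_i\to S,\qquad \delta_i\to\delta$$
locally uniformly in the ORHP. If $\deg P=\deg P_i$ along this subsequence, then $r_i\to r$ and the parameters of $P_i$ converge to those of $P$.

*Proof.* See Appendix D. ∎

**Lemma 5.** Let $(r,P)$ be admissible, with the poles of $Z$ in $jJ$. Suppose that its level is regular or that $b=0$.

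(a) If $\deg P+2b\ge n$, then $|r|>\rho_*$.

(b) Let $s_1,\dots,s_m>0$ be distinct points where $\Delta p^\sim\ne0$. If $\deg P+b\ge n+m$, then the values $(P^\sim/P)(s_i)$ can be changed to any sufficiently close real values, keeping $r$, the degree and admissibility.

*Proof.* See Appendix E. ∎

### B. Replacing an arbitrary stabilizer

**Proposition 2.** Let $\rho$ be regular, and let $\delta_0\in\mathbb S(g)$ satisfy $\|\delta_0\|<\rho$. Let $s_1,\dots,s_m>0$, with $m\ge0$, be distinct points where neither $\Delta$ nor $D^\sim\delta_0-\rho^2N^\sim$ vanishes. Then some admissible pair at level $\rho$ satisfies
$$\delta(s_i)=\delta_0(s_i)\quad(1\le i\le m),\qquad \deg P+b\le n+m .$$

*Proof.* **Step 1: a density whose sign follows the bands.** Form $F_0,G_0$ from $\delta_0$ and $r=\pm\rho$. Then
$$D^\sim F_0+rNG_0=\Delta,\qquad DG_0+rN^\sim F_0=\Delta\delta_0/r.\tag{9}$$
On the axis, $|F_0|^2-|G_0|^2=\Delta\,(1-|\delta_0|^2/\rho^2)$. Hence $R=G_0/F_0\in\mathcal{RH}_\infty$ satisfies $|R|<1$ on $jI$ and $|R|>1$ on $jJ$.

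Changing the sign of $r$ changes that of $R$. Choose it so that the inner–outer factorization is
$$R=\frac{p_0^\sim}{p_0}e^{2\Lambda},\qquad \Lambda=\int_0^\infty v_\omega\,\ell(\omega)\,d\omega,\qquad \ell(\omega)=\frac1\pi\ln|R(j\omega)|,$$
with $p_0$ monic and Hurwitz.

**Step 2: matching moments.** Put $A=\Delta\prod_i(s^2-s_i^2)$ and
$$z_+=\int_{J\cap(0,\infty)}[v_\omega]_A\,\ell\,d\omega,\qquad z_-=\int_{I\cap(0,\infty)}[v_\omega]_A\,|\ell|\,d\omega .$$
Both integrals converge absolutely. At a crossover, the simple pole of $[v_\omega]_A$ in $\omega$ is cancelled by the zero of $\ell$. The singularities of $\ell$ are logarithmic, and $[v_\omega]_A=O(\omega^{-2})$ at infinity.

Let $\mathcal C\subset\mathcal O_A$ be the cone of finite nonnegative combinations of the $[v_\omega]_A$ with $\omega\in J\cap(0,\infty)$. Any $n+m$ of these vectors are independent, since the numerator of a combination has degree less than $\deg A$. A nonzero linear functional that is nonnegative on $\mathcal C$ is therefore positive at $z_+$. Thus $z_+$ is an interior point of $\mathcal C$.

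Approximate $z_-$ by a finite sum $\sum a_i[v_{\omega_i}]_A$ with $a_i>0$ and $\omega_i\in I\cap(0,\infty)$. For a large integer $L$, set
$$p_1=\prod_i\Big(s^2+\frac{a_i}{L}s+\omega_i^2\Big)^L,\qquad Y=L\sum_i\operatorname{artanh}\frac{a_iv_{\omega_i}}{L}.$$
Near $j\bar J$ and the roots of $A$, the function $Y$ is holomorphic and odd, and $p_1/p_1^\sim=e^{2Y}$. We can make $[Y]_A$ so close to $z_-$ that $z_++[Y]_A-z_-\in\mathcal C$. This gives $Z$, with poles in $jJ$, such that
$$[Z-Y]_A=z_+-z_- .$$
Consequently $Z-Y$ agrees with $\Lambda$, with multiplicity, at the CRHP roots of $A$. At a crossover this uses dominated convergence along a horizontal line.

Put $P=p_0p_1e^{-Z}$. Then $P^\sim/P$ agrees with $R$ at those roots. By (7) and (9), $T_rR$ agrees with $1$ at the CRHP roots of $\Delta$. So $P\equiv T_rP^\sim$ there, and (6) extends this to the reflected roots. By (8), $q$ has no poles.

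**Step 3: stability of the controller.** Apply Lemma 3 to $(D^\sim S,rNU)$ and to $(D^\sim,rNR)$. All $\varepsilon$ vanish in both cases. The second pair has sum $\Delta/F_0$, which has $n-k$ ORHP zeros. Subtracting, the number $\nu$ of ORHP zeros of $q$ satisfies
$$2\pi\nu=\int_J(\theta_R'-\theta_U')\,d\omega-\int_I\theta_S'\,d\omega=2\,\Im(\Lambda+Y-Z)\Big|_{\partial J}.$$
The last expression is the sum of the values at right endpoints of $J$ minus those at left endpoints. We used $Z(\infty)=0$. Each value is zero by Step 2, so $(r,P)$ is admissible.

At $s_i$ we have $G/F=G_0/F_0$. The Möbius map $\delta\mapsto G/F$ has determinant $\Delta/r\ne0$ there. Hence $\delta(s_i)=\delta_0(s_i)$.

**Step 4: lowering the degree.** Among the admissible pairs at level $\rho$ with these controller values, consider those of least degree. Choose $s_0>0$ with $A(s_0)\ne0$ at which one of them has $P^\sim\ne0$. By Lemma 4, one of them maximizes $|(P^\sim/P)(s_0)|=|(U/S)(s_0)|$.

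For this pair $p^\sim(s_0)\ne0$. Also $p^\sim(s_i)\ne0$ for $i\geq1$, since $G(s_i)\ne0$. If $\deg P+b\ge n+m+1$, Lemma 5(b) would increase the modulus at $s_0$ and keep the values at $s_1,\dots,s_m$. Hence $\deg P+b\le n+m$. ∎

## VI. Application: Magnetic Levitation

The levitation model of [1] is $g=k_0/((\sigma^2-s^2)(1+\tau s))$, with positive parameters. The bounds reported there are $1<k_0\rho_*/\sigma^2\le1+\sigma^2\tau^2$. We determine $\rho_*$ for small $\sigma\tau$. By scaling, take $k_0=\sigma=1$.

Every level $\rho>1$ is regular and satisfies (C). Write its crossovers as $\pm j\tau w$, so that
$$\rho^2=(1+\tau^2w^2)^2(1+\tau^4w^2).$$
The other roots of $\Delta$ are $\pm\beta$ and $\pm\xi/\tau$. Here $\beta$ and $\xi$ are analytic in $(\tau^2,w)$, with values $\sqrt2$ and $1$ at $\tau=0$.

Take $r=\rho$ and $P=(s+a/\tau)e^{-c\tau/s}$, which has degree $n-1=2$. The function $q$ has no poles if
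$$\begin{aligned}
&\frac1\tau\Big(2\operatorname{artanh}\frac{\tau\beta}{a}-\operatorname{artanh}\tau\beta\Big)=\frac{2c}{\beta},\\
&\frac{a-\xi}{a+\xi}\,e^{2c\tau^2/\xi}=\frac{\tau^2\rho}{(\xi^2-\tau^2)(1+\xi)},\\
&\frac{2c}{w}+2\arctan\frac{\tau^2w}{a}-\arctan\tau^2w=\pi .
\end{aligned}$$
The third equation is also (3).

These equations are analytic in $\tau^2$. At $\tau=0$ they reduce to $c=2/a-1$, $a=1$ and $w=2c/\pi$, and their Jacobian in $(a,c,w)$ is nonsingular. The implicit function theorem gives a positive solution for small $\tau$. By Proposition 1 and Theorem 3, its level is exactly $\rho_*$. In the original variables,
$$\rho_*=\frac{\sigma^2}{k_0}\Big(1+\frac4{\pi^2}\sigma^2\tau^2+O(\sigma^4\tau^4)\Big).$$

## VII. Proofs of Main Results

### A. Proof of Theorem 1

Lemmas 1 and 2 show that every admissible pair has $|r|\ge\rho_*$.

Conversely, let $\rho\ge\rho_*$, and choose regular levels $\rho_i>\rho$ tending to $\rho$. Proposition 2 with $m=0$ gives admissible pairs at these levels with $\deg P_i+b_i\le n$. Lemma 4 gives a limit pair at level $\rho$ with $\deg P\le n$. This proves (I).

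For (II), take $\rho=\rho_*$ and suppose that the limit has $\deg P=n$. Then $\deg P_i=n$ and $b_i=0$, and all parameters converge. We claim that the poles of $Z$ lie in $jJ$.

Otherwise, by Lemma 2, some pole $\zeta$ has $\Delta(\zeta)=0$, with $\Delta\le0$ on the axis near $\zeta$. Since $\rho_i>\rho_*$, the polynomials $\Delta_i$ at the levels $\rho_i$ are strictly negative there. So they have ORHP roots $\beta_i\to\zeta$. At both $\beta_i$ and $-\bar\beta_i$,
$$e^{-2Z_i}=X_i:=-r_iNU_i/D^\sim .$$
Near $\zeta$, the $X_i$ converge uniformly to a nonvanishing holomorphic function. Therefore
$$4\Re Z_i(\beta_i)=\ln|X_i(-\bar\beta_i)|-\ln|X_i(\beta_i)|=O(\Re\beta_i).$$
But $Z_i$ has a pole $\zeta_i\to\zeta$ with residue at least some fixed $c>0$. Hence $\Re Z_i(\beta_i)\ge c\,\Re\beta_i/|\beta_i-\zeta_i|^2$, a contradiction. The claim follows.

The congruences $D^\sim P_i+r_iNP_i^\sim\equiv0\pmod{\Delta_i}$ now pass to the limit, so $b=0$. Lemma 5(a) gives $|r|>\rho_*$, which is false. Thus $\deg P\le n-1$. ∎

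### B. Proof of Theorem 2

By Lemmas 2 and 5(a), every admissible pair at level $\rho_*$ satisfies (4).

Let $\delta_*$ be optimal. The function $D^\sim\delta_*-\rho_*^2N^\sim$ is not identically zero, since otherwise $|\delta_*|>\rho_*$ on $jJ$. Choose distinct points $s_1,s_2,\ldots\in[1,2]$ at which neither this function nor $\Delta$ vanishes.

Fix $m$. Approximate $\delta_*$ by Lemma 1, and apply Proposition 2 to the approximants at regular levels tending to $\rho_*$. Lemma 4 gives an admissible pair at level $\rho_*$ whose controller agrees with $\delta_*$ at $s_1,\dots,s_m$.

By (4), the degree of this pair is at most $n-1$, whatever $m$ is. We may therefore let $m\to\infty$ and apply Lemma 4 again. The limit controller equals $\delta_*$ by the identity theorem.

Suppose that $Z=0$. Then $q=q_0/e$ for a nonzero polynomial $q_0$ and an even polynomial $e$ of degree $2b$. The polynomial $ep=Dq_0-rNq_0^\sim$ has degree at least $n$, contradicting (4). So $Z\ne0$, and $G/F=P^\sim/P$ shows that $\delta_*$ is irrational.

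Finally, a minimizing sequence of bounded order would have a subsequence converging locally uniformly to a rational $\delta\in\mathcal H_\infty$. Strict properness excludes $D-N\delta\equiv0$. By Hurwitz's theorem, $\delta$ would be optimal, which is impossible. ∎

### C. Proof of Theorem 3

Necessity follows from Theorems 1 and 2. For sufficiency, let $(r,P)$ satisfy (4). We know that $\rho\ge\rho_*$. Suppose that some $\delta_1\in\mathbb S(g)$ has $\|\delta_1\|<\rho$, and put $F_1=D-N\delta_1$.

Let $H$ be the logarithm of $F/F_1$ in the ORHP that vanishes at infinity. It is real on the positive real axis. By (C),
$$H=\operatorname{Log}(1-g\delta)-\operatorname{Log}(1-g\delta_1)\quad\text{on }\Omega,\tag{10}$$
because both sides are logarithms of $F/F_1$ and they agree at real points. So $H/N$ is holomorphic at the CRHP zeros of $N$. Define
$$Q=-\frac{Pq}{rN}=-\frac{pp^\sim}{\Delta}\Big(1+\frac{D^\sim S}{rNU}\Big),\qquad K=HQ .$$
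Then $K$ is holomorphic in the CRHP, except at the poles of $Z$ and $q$. On the axis, $Q=|q|^2(1-D/(N\delta))$. We count the zeros of $K$. The first two observations exclude these exceptional points.

*On $j\bar I$, $\Re K>0$.* Put $u=g\delta$ and $u_1=g\delta_1$. If $N\ne0$, then $|u_1|<|u|\le1$. The map $z\mapsto\operatorname{Log}(1-z)$ sends $|z|<|u|$ onto a convex domain. Its outward normal at the image of $u$ is $u/(u-1)$. By (10), $\Re\big(H(1-1/u)\big)>0$, as claimed. At a zero of $N$, we have $K/|q|^2=1-\delta_1/\delta$, which also has positive real part.

*On $j\bar J$, $\Re Q>0$ and $H\notin(-\infty,0]$.* The first statement follows from $|D|\le\rho|N|$ and $F\ne0$. If the second failed, then $F=tF_1$ for some $t\in(0,1]$. This gives $N\delta=(1-t)D+tN\delta_1$, whose right side has modulus less than $\rho|N|$.

Define an argument $\varphi$ of $K$ on the axis by
$$\varphi=\operatorname{Arg}K\ \text{ on }j\bar I,\qquad \varphi=\operatorname{Arg}H+\operatorname{Arg}Q\ \text{ on }j\bar J .$$
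The two expressions have modulus less than $\pi/2$ and $3\pi/2$, respectively. They therefore agree at each crossover that is not a pole of $q$. So $\varphi$ is continuous away from the exceptional points.

Traverse the boundary of a large right half disc counterclockwise, with small indentations into the ORHP at the exceptional points. Define the *excess* of each circular arc as the change of $\arg K$ along it, minus the change of $\varphi$ between its ends. Each excess is a multiple of $2\pi$. Their sum is $2\pi$ times the number of enclosed zeros. There are three kinds of arc.

1. At infinity, $H/N\sim(\delta_1-\delta)/D$ and $q\sim p/D$. So $K$ is asymptotic to a nonzero multiple of $s^{2(\deg p-n)}$. The large arc has excess $2\pi(\deg p-n)$.

2. Near a pole of $Z$, we have $\Re Q>0$, and $F=\Delta S/W$ gives $H=-2Z+O(1)$. In the limit of small radius, $\arg H$ increases from $\pi/2$ to $3\pi/2$, while the final value of $\operatorname{Arg}H$ is $-\pi/2$. The excess is $2\pi$.

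3. At a pole $\zeta$ of $q$, the function $F$ has a simple zero. So $K$ is asymptotic to a nonzero multiple of $\log(s-\zeta)/(s-\zeta)$, and its argument changes by $\pi+o(1)$. The end values of $\varphi$ differ by less than $2\pi$. The excess, being a multiple of $2\pi$, is at most $2\pi$.

The number of enclosed zeros is thus at most $\deg p-n+\deg Z+2b$. This is negative by (4), a contradiction. Hence $\rho=\rho_*$. ∎

## VIII. Conclusion

For a strictly proper, strongly stabilizable, unstable SISO plant of order $n$, the RIR is attained by a weakly stabilizing all-pass controller described by its gain and at most $n-1$ further parameters. Rational optimal controllers can occur only at critical levels. At regular levels satisfying (C), the count (4) decides global optimality. The minimization in Theorem 1 is not claimed to be convex or solvable in polynomial time. Biproper and multivariable plants are not treated here.

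## Appendix

### A. Proof of Lemma 1

Let $h=(1+\sum_\zeta(s-\zeta)^{-1})^{-1}$, where $\zeta$ runs over the distinct imaginary zeros of $N$. For $\epsilon>0$, the real map $\psi_\epsilon(s)=s+\epsilon h(s)$ fixes these zeros and infinity. It sends every other point of the CRHP into the ORHP.

Pass to the unit disc by $s=(1+z)/(1-z)$. Then $\psi_\epsilon$ tends to the identity uniformly near the closed disc. The functions $d=D/(s+1)^n$ and $\nu=N/(s+1)^n$ become polynomials in $z$ with no common zero in the closed disc.

Put $f=d-\nu\delta$. Then $f_\epsilon=f\circ\psi_\epsilon$ is continuous and zero-free on the closed disc. Indeed, at a boundary zero of $\nu$ its limit is the nonzero value of $d$.

Let $e_\epsilon$ be the Hermite polynomial interpolating $d/f_\epsilon$ at the zeros of $\nu$ inside the disc, and $d/(d\circ\psi_\epsilon)$ at those on the circle, with multiplicities. It is real. Since $d/f=1+\nu\delta/f$, the data tend to those of the constant $1$, so $e_\epsilon\to1$. The function
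$$\delta_\epsilon=\frac{d-e_\epsilon f_\epsilon}{\nu}=\frac{d-e_\epsilon\,(d\circ\psi_\epsilon)}{\nu}+e_\epsilon\,\frac{\nu\circ\psi_\epsilon}{\nu}\,(\delta\circ\psi_\epsilon)$$
is holomorphic in the disc.

The two fractions on the right are holomorphic in a fixed thin annulus around the circle. By the maximum principle they tend uniformly to $0$ and $1$ there. Hence $\|\delta_\epsilon\|\le\|\delta\|+o(1)$, and $\delta_\epsilon\to\delta$ locally uniformly.

For small fixed $\epsilon$, the function $d-\nu\delta_\epsilon=e_\epsilon f_\epsilon$ is bounded away from zero. By uniform continuity of $d$ and $\nu$, this remains true when $\delta_\epsilon(z)$ is replaced by $\delta_\epsilon(tz)$ with $t<1$ close to $1$. Sufficiently long Taylor polynomials of $\delta_\epsilon(tz)$ give the required controllers. ∎

### B. Proof of Lemma 2

We use the canonical factorization in $\mathcal H_\infty$ [11]. The function $W/(s+1)^n$ is bounded in the ORHP. It is holomorphic across the boundary, including infinity, except at the poles of $Z$.

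At such a pole $\zeta$, $S(\zeta+t)$ decays exponentially in $1/t$ as $t\downarrow0$. So $|W(\zeta+t)|$ is bounded below by a power of $t$. It follows that $W/(s+1)^n$ has no singular inner factor.

By admissibility, $\delta$ is holomorphic in the ORHP. The last identity in (2) then expresses it as a bounded function divided by an outer function. Since $|\delta|=|r|$ almost everywhere on the axis, Smirnov's maximum principle gives $\|\delta\|=|r|$. Also, $F=P/q$ has no ORHP zero.

Now suppose that $\Delta>0$ on an interval of the axis ending at a pole $\zeta$ of $Z$, with residue $c>0$. On this interval $X=-rNU/D^\sim$ satisfies $|X|<1$. In the variable $\lambda=1/(s-\zeta)$ the interval is a vertical ray. Assume that it points upward; the other case is symmetric. For large $\Im\lambda$,
$$\Phi:=2Z+\log X=2c\lambda+O(\log|\lambda|),\qquad d\Phi/d\lambda\to2c .$$

For each large integer $m$, Rouché's theorem gives a solution $\lambda_m$ of $\Phi=2\pi jm$ within $\sqrt m$ of $\pi jm/c$. The real part of $\Phi$ is negative on the ray and increases with $\Re\lambda$. Hence $\Re\lambda_m>0$.

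These solutions give infinitely many ORHP zeros of $W$, and so of $q$. This contradicts admissibility. ∎

### C. Proof of Lemma 3

Follow $\arg(f_1+f_2)$ up the axis, indenting to the right at zeros and singular points. On $jI$ write it as $\arg f_1+\operatorname{Arg}(1+f_2/f_1)$. On $jJ$, including the indentations there, write it as $\arg f_2+\operatorname{Arg}(1+f_1/f_2)$.

At a crossover with $\varepsilon\ne0$, the endpoint values of the two principal arguments contribute $\pi-\varepsilon$. At a crossover with $\varepsilon=0$, their one-sided limits cancel, and the indentation around the simple zero contributes $\pi$. The total upward change is therefore
$$\int_I\theta_{f_1}'\,d\omega+\int_J\theta_{f_2}'\,d\omega+2k\pi-\sum\varepsilon .$$
By the argument principle, this equals $\pi n-2\pi M$. ∎

### D. Proof of Lemma 4

We have $\rho\ge\rho_*>0$. By Lemma 2, the poles of the $Z_i$ stay bounded. Pass to a subsequence on which $\deg p_i$ and $\deg Z_i$ are constant and the following all converge:

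- the numbers $r_i$ and the controllers $\delta_i$;
- the roots of $p_i$, on the Riemann sphere;
- the poles of $Z_i$, and their residues in $[0,\infty]$.

Then $U_i\to\pm p^\sim/p$, where $p$ retains the limit roots that lie in the open left half plane. Absorb the sign into $r$.

If a residue tends to infinity, then $S_i\to0$. The identity $F_iW_i=\Delta_iS_i$ then gives $F\,rNU=0$. Hence $\delta=D/N$, which is impossible because $\delta$ is bounded. So $S_i\to S=e^{-2Z}$ with $Z$ as in Definition 2.

By Hurwitz's theorem, $F$ has no ORHP zero. The last two identities in (2) pass to the limit. They show that $q=P/F$ is holomorphic and zero-free in the ORHP, and that $rq^\sim=\delta q$ is holomorphic there. Thus $(r,P)$ is admissible with controller $\delta$.

The degree cannot rise. It drops whenever a root of $p_i$ approaches the axis or infinity, a residue tends to zero, or two poles merge. If none of these happens, there is no sign change and all parameters converge. ∎

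### E. Proof of Lemma 5

Let $\pm j\omega_1,\dots,\pm j\omega_b$ be the poles of $q$, and put $A=\Delta/\prod_i(s^2+\omega_i^2)$. Then $\dim\mathcal O_A=n-b$, and (8) holds. The removed roots are simple, so they stay imaginary when $r$ is changed to a nearby $\hat r$. This defines a smooth family $A_{\hat r}$.

**Step 1: admissibility persists.** Perturb $r$ and the parameters of $P$. Also allow $P$ to be multiplied by factors
$$e^{-tv_\omega}\quad(\omega\in J),\qquad s^2+ts+\omega^2\quad(\omega\in I),\tag{11}$$
at finitely many fixed positive frequencies, with small $t\ge0$. A factor with $t=0$ is omitted. We claim that a sufficiently small perturbation $(\hat r,\hat P)$ is admissible if $\hat P\equiv T_{\hat r}\hat P^\sim\pmod{A_{\hat r}}$.

By (8), $\hat q$ has no poles off the axis. It remains to exclude ORHP zeros of $\hat W/A_{\hat r}$.

In fixed CRHP neighborhoods of the old and new poles of $\hat Z$, we have $|\hat rN\hat U|>|D^\sim|\ge|D^\sim\hat S|$. Near the chosen points of $jI$, their conjugates and infinity, we have $|D^\sim\hat S|>|\hat rN|\ge|\hat rN\hat U|$. So $\hat W\ne0$ in all these neighborhoods.

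On the remaining compact part of the CRHP, $\hat W/A_{\hat r}$ converges uniformly to $W/A$ as the perturbation shrinks. Near the roots of $A$ this follows from the maximum principle. By (2) and the choice of $A$, the limit has no zero there. This proves the claim.

**Step 2: available directions.** Let $\kappa=\deg P$, and let $\chi$ be the denominator of $Z$. The first variations of $\log(P/P^\sim)$ with respect to the parameters are
$$\dot p/p-\dot p^\sim/p^\sim-2\dot Z .$$
They lie in the $\kappa$-dimensional space
$$\mathcal T=\{u/(pp^\sim\chi^2):u\text{ a real odd polynomial},\ \deg u<2\kappa\}.$$
By partial fractions, only the zero parameter variation gives the zero function. Hence the variations fill $\mathcal T$.

The denominator $pp^\sim\chi^2$ is even. So $f\mapsto[f]_B$ maps $\mathcal T$ onto $\mathcal O_B$ whenever $B$ is even, coprime to $pp^\sim\chi$, and of degree at most $2\kappa$.

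**Step 3: proof of (b).** Take $B=A\prod_i(s^2-s_i^2)$. By Step 2, the map
$$\hat P\mapsto\big[\operatorname{Log}\big(\hat PP^\sim/(\hat P^\sim P)\big)\big]_B\in\mathcal O_B$$
is a submersion at $P$. Its image therefore contains every small odd multiple of $A$ in $\mathcal O_B$. These multiples take arbitrary small real values at the $s_i$. The corresponding $\hat P$ satisfy (8), and Step 1 applies.

**Step 4: proof of (a).** The space $\mathcal T+\operatorname{span}\{v_{\omega_1},\dots,v_{\omega_b}\}$ has the same form as $\mathcal T$, with an even denominator of degree $2(\kappa+b)$ coprime to $A$. Since $\kappa+b\ge n-b$, it maps onto $\mathcal O_A$.

Near each $\omega_i$, choose one frequency in $J$ and one in $I$, and include the factors (11). Their first variations are as close as we wish to $-2v_{\omega_i}$ and $2v_{\omega_i}$, modulo $A$. Let $\xi$ collect all parameter increments, restricted to the cone on which every $t$ is nonnegative. Define
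$$\Psi(\hat r,\xi)=\big[\operatorname{Log}(T_{\hat r}^\sim\hat P/\hat P^\sim)\big]_{A_{\hat r}} .$$
This map is smooth and vanishes at $(r,0)$. By (6), it takes values in $\mathcal O_A$.

A finite set of vectors that positively spans a space still does so after a small perturbation. Hence $\partial_\xi\Psi(r,0)$ maps the parameter cone onto $\mathcal O_A$. Choosing preimages of a basis and of its negative gives a continuous, positively homogeneous right inverse $\sigma$ with values in the cone.

The map $z\mapsto z-\Psi(\hat r,\sigma(z))$ is $o(|z|)$ when $\hat r=r$. For $\hat r$ near $r$, it therefore maps a fixed small closed ball into itself. Brouwer's theorem gives a zero of $\Psi(\hat r,\cdot)$ in the cone, and Step 1 makes the resulting pair admissible.

Taking $|\hat r|<|r|$ and using Lemmas 1 and 2 gives $\rho_*\le|\hat r|<|r|$. ∎
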